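\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\hH}{\widehat H}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}

\title{Phantom Entropy: A Trichotomy for Runge--Kutta Flow Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow policy can read its entropy from the log-determinants of its $T$ integration steps. This readout is correct when the sampler is injective, but training need not keep it so. We determine what the actor objective then rewards. We fix the state and critic, allow any locally Lipschitz velocity field, and penalize the $p$th power of the excess Jacobian norms along samples. Reduced Runge--Kutta methods with nodes in $[0,1]$ fall into three classes. If a step can be undone explicitly, as for implicit Euler, the readout is always exact. If the method is explicit and $T>p$, the entropy bonus reduces to a constant and every maximizing sequence becomes greedy, at any temperature and any positive penalty weight. For every other method, including implicit midpoint, the objective is unbounded once $T\ge2$. It follows that an A-stable method with an always exact readout has order at most two. For explicit Euler we show that the condition $T>p$ is sharp, and that replacing the penalty by a global Lipschitz cap above one still gives greedy optima as $T\to\infty$.
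\end{abstract}

\section{Introduction}

Soft actor--critic (SAC) rewards a policy for its entropy, so that it keeps several good actions in play \citep{sac}. A flow policy generates its action by integrating a learned velocity field from Gaussian noise. A natural way to supply the entropy term is to add up the log-determinants of the integration steps. We call the resulting quantity the \emph{entropy readout}.

DEFlow \citep{deflow} uses this readout with four implicit Euler steps and a quadratic penalty on the Jacobians met by its samples. Its authors motivate the integrator by stiffness. In an appendix they also observe that an implicit Euler step can be undone by an explicit formula, which makes the readout exact even when the step has several solutions. Their matched baseline applies the same density objective to explicit Euler. Under tight docking tolerances it concentrates on preferred goals or fails numerically, and at one checkpoint a step determinant changes sign.

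These observations raise a question that is separate from stiffness: \emph{for which integrators does maximizing the readout still reward entropy, and what does it reward for the others?} A sampler that folds different noise values onto one action overstates its entropy. One might expect the Jacobian penalty to keep this error small, or any implicit method to prevent it. Both expectations fail.

We work at a fixed state and critic, with an unrestricted locally Lipschitz field. Our contributions are the following.
\begin{itemize}
\item \textbf{A classification of integrators.} For a reduced Runge--Kutta method with nodes in $[0,1]$ and $T>p\ge1$ steps, the objective with a $p$th-power penalty is exact, greedy, or unbounded. Two zero patterns in the coefficients decide which (Theorem~\ref{thm:main}). Four explicit Euler steps with a quadratic penalty fall in the greedy case.
\item \textbf{An order barrier.} Among these methods, A-stability and an always exact readout force order at most two. The two-stage Lobatto IIIC method attains this order (Corollary~\ref{cor:barrier}).
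\item \textbf{Sharp thresholds for explicit Euler.} For $T\le p$, a sufficiently heavy penalty with threshold below one prevents collapse to a single action (Theorem~\ref{thm:short}). Under a global Lipschitz cap $\kappa$, the readout is exact for $\kappa\le1$. For $\kappa>1$ we find the optimal value up to $O(1/T)$ and show that optimal policies become greedy as $T\to\infty$ (Theorem~\ref{thm:cap}).
\end{itemize}

\section{Background and Related Work}

\subsection{Invertibility of Discrete Flows}

Residual flows guarantee invertibility through a global Lipschitz constant below one \citep{behrmann}, and implicit normalizing flows impose such a bound on both sides of their defining equation \citep{lu}. \citet{prt} build a SAC policy from learned steps that are required to be bijections. Penalties evaluated along samples are a cheaper form of control, used for neural ODEs \citep{finlay} and equilibrium models \citep{bai}. \citet{onken} observed experimentally that a coarsely discretized continuous flow can lose invertibility, which makes its training loss misleading.

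For a given noninjective map, the error of the log-determinant formula is well understood. It is the conditional entropy of the input given the output, called folding entropy by \citet{ruelle}, and surjective flow layers account for it explicitly \citep{survae}. We study the optimization problem in which the map is free to exploit this error. We know of no earlier determination of its value or its maximizers.

\subsection{Adjoint Methods and Stability}

The adjoint of an integrator is obtained by inverting a step of the opposite sign. Adjoints of explicit Runge--Kutta methods belong to the classical family of stiff solvers that are implicit only in the new endpoint \citep{cash}. Their stability functions are reciprocals of polynomials, and the theory of order stars limits A-stable functions of this form to order two \citep{orderstars,hw}. That analytic fact is not ours. The new part of Corollary~\ref{cor:barrier} is that exact densities force this form.

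\subsection{Oscillatory Constructions}

Our proofs borrow three ideas from analysis. The first is that a function and its derivative decouple in $W^{1,q}$ for $q<1$ \citep{peetre}. The second is that Jacobian determinants are divergences and are weakly continuous \citep{dacorogna}. The third is corrugation, which packs a thin sheet into a small region with little distortion \citep{kuiper}.

\section{The Entropy Readout Problem}
\label{sec:problem}

\paragraph{Integrators.}
Fix a state and omit it from the notation. Let $a_0=z\sim p_0=\mathcal N(0,I_d)$, and absorb the step size into the field by writing $f=\Delta t\,v$, with $\Delta t=1/T$. An $s$-stage Runge--Kutta method $(A,b)$ takes the steps
\begin{equation}
Y_{k,i}=a_{k-1}+\sum_{j}A_{ij}f(Y_{k,j},t_{k,j}),\qquad
a_k=a_{k-1}+\sum_j b_jf(Y_{k,j},t_{k,j}),
\label{eq:rk}
\end{equation}
for $k=1,\dots,T$, where $t_{k,j}=(k-1+c_j)/T$ and $c=A\one$. Throughout, $b^\top\one=1$, the nodes $c_j$ lie in $[0,1]$, and the method is \emph{reduced}. This means that the rows of $A$ are distinct and every stage feeds the output: for each $i$ there is a chain $i=i_0,\dots,i_r$, $r\ge0$, with all $A_{i_{l+1}i_l}\ne0$ and $b_{i_r}\ne0$. Merging repeated stages and deleting unused ones reduces any method.

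Subtracting the two equations in \eqref{eq:rk} gives
\begin{equation}
Y_{k,i}=a_k+\sum_j\widetilde A_{ij}f(Y_{k,j},t_{k,j}),\qquad \widetilde A=A-\one b^\top.
\label{eq:back}
\end{equation}
The method is \emph{explicit} if some ordering of the stages makes $A$ strictly lower triangular. It is \emph{backward explicit} if some ordering does this for $\widetilde A$. No method is both (Appendix~\ref{app:other}).

\paragraph{Policies.}
Let $J_{k,i}=D_af(Y_{k,i},t_{k,i})$. Linearizing \eqref{eq:rk} gives the step Jacobian $K_k=K(J_{k,1},\dots,J_{k,s})$. For explicit Euler $K(J)=I+J$, and for implicit Euler $K(J)=(I-J)^{-1}$.

A \emph{policy} is a field that is locally Lipschitz in $a$, together with a Borel choice of a solution of \eqref{eq:rk} for almost every $z$. We require that its readout be defined. That is, for almost every $z$ the field is $C^1$ in $a$ near each stage point, the linearized stage equations are nonsingular, and each $K_k$ is invertible; moreover, $\log|\det(K_T\cdots K_1)|$ is integrable.

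\paragraph{The actor objective.}
Let $H_0$ be the entropy of $p_0$. The readout, penalty, and objective are
\begin{equation}
\begin{gathered}
\hH=H_0+\E\log|\det(K_T\cdots K_1)|,\qquad
\cR=\E\sum_{k,i}\bigl[\|J_{k,i}\|-\sigma\bigr]_+^p,\\
\cJ=\E\,Q(a_T)+\alpha\hH-\beta\cR.
\end{gathered}
\label{eq:objective}
\end{equation}
Here $\|\cdot\|$ is the operator norm, $\alpha>0$, $\sigma\ge0$, $p\ge1$, and $\beta>0$ unless stated otherwise. The function $Q$ is continuous and, for some $C>0$, satisfies
\begin{equation}
-C(1+|a|^2)\le Q(a)\le C-|a|/C.
\label{eq:growth}
\end{equation}
This covers a continuous critic $Q_{\rm env}$ on $[-1,1]^d$ with $\tanh$ squashing, by taking
$Q(a)=Q_{\rm env}(\tanh a)+\alpha\sum_l\log(1-\tanh^2a_l)$.
With implicit Euler and $p=2$, the quantity $-\cJ$ is then the regularized actor loss of \citet{deflow} at one state.

The readout is \emph{exact} if $a_T$ has a density $\pi$ satisfying
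$\log\pi(a_T)=\log p_0(z)-\log|\det(K_T\cdots K_1)|$ almost surely. SAC aims at the Gibbs policy $\pi^\star\propto e^{Q/\alpha}$. We measure distance from greedy behavior by the gap
\[
\cG=\E\bigl[\max Q-Q(a_T)\bigr].
\]

\section{Main Results}

\subsection{Three Kinds of Integrators}

For an explicit method, define the largest net bonus available in one step:
\begin{equation}
\Gamma=\sup_{J_1,\dots,J_s\in\R^{d\times d}}
\Bigl\{\alpha\log|\det K(J_1,\dots,J_s)|-\beta\sum_i[\|J_i\|-\sigma]_+^p\Bigr\}.
\label{eq:gamma}
\end{equation}
It is finite because $K$ is a polynomial, and it does not depend on $Q$.

\begin{theorem}[Trichotomy]
\label{thm:main}
In the setting of Section~\ref{sec:problem}, the following hold in every dimension.
\begin{enumerate}
\item[(a)] If the method is backward explicit, every policy has an exact readout, and
\[
\cJ=\alpha\log\textstyle\int e^{Q/\alpha}-\alpha\,\mathrm{KL}(\pi\|\pi^\star)-\beta\cR.
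\]
In particular, $\cJ\to-\infty$ whenever $a_T$ converges in probability to a constant.
\item[(b)] If the method is explicit and $T>p$, then for every $a^\circ\in\R^d$ there are policies with $a_T\to a^\circ$ in $L^2$ and $\alpha\hH-\beta\cR\to\alpha H_0+T\Gamma$. Moreover,
\[
\sup\cJ=\max Q+\alpha H_0+T\Gamma,
\]
and every policy satisfies $\cG\le\sup\cJ-\cJ$.
\item[(c)] If the method is neither and $T\ge2$, then for every $a^\circ\in\R^d$ there are policies with $a_T\to a^\circ$ in $L^2$, bounded $\cR$, and $\hH\to+\infty$. Hence $\sup\cJ=+\infty$.
\end{enumerate}
The fields in (b) and (c) can be taken continuous and piecewise affine in $a$, with finitely many pieces. If all stage times are distinct, they can also be chosen so that \eqref{eq:rk} has exactly one solution for every $z$.
\end{theorem}

\begin{table}[t]
\centering
\caption{The three cases of Theorem~\ref{thm:main}, for $T>p$.}
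\begin{tabular}{lll}
\toprule
Class & Examples & Objective\\
\midrule
Backward explicit & implicit Euler, two-stage Lobatto IIIC & rewards true entropy\\
Explicit & Euler, Heun, classical fourth-order method & has greedy optima\\
Neither & implicit midpoint, trapezoid, Gauss, Radau IIA ($s\ge2$) & is unbounded\\
\bottomrule
\end{tabular}
\end{table}

Part (a) extends the implicit Euler argument of \citet{deflow}. Parts (b) and (c) give its converse and describe how the objective fails. The proofs are in Appendices~\ref{app:exact}--\ref{app:other}.

\paragraph{Why the penalty fails.}
Consider explicit Euler in one dimension. A sawtooth can have any prescribed slope on most of the line and still have a tiny range. It needs return ramps, of total probability $m$ and slope of order $-1/m$. A rollout can share this slope among its steps, each contributing a factor of order $m^{-1/T}$. The ramps then cost $O(m^{1-p/T})$, which vanishes when $T>p$. The readout records the prescribed slope while the action stays near one point.

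For the methods in (c), the step Jacobian has both a zero and a pole as a function of the stage Jacobians. The zero lets one step fold the noise into a tiny interval at bounded cost. The pole lets another step report arbitrarily large expansion, also at bounded cost.

\paragraph{Consequences for SAC.}
In case (b), if $Q$ has a unique maximizer, every maximizing sequence converges to it in probability. If several goals tie, a policy loses nothing in the limit by choosing only one. For squashed actions, the temperature affects the chosen action only through the barrier term included in $Q$.

For explicit Euler with $p=2$, the supremum in \eqref{eq:gamma} is attained at $J=xI$, where $x>\sigma$ solves $(1+x)(x-\sigma)=\alpha d/(2\beta)$. Take $d=2$ and the values $T=4$, $\sigma=0.9$, $\beta=0.01$ of \citet{deflow}, with $\alpha$ at their floor of $0.02$. Then $x\approx1.65$. The collapsing policies report about $H_0+7.8$ nats before squashing, while their true entropy tends to $-\infty$.

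\subsection{An Order Barrier}

A method is A-stable if its amplification factor for $\dot a=\lambda a$ has modulus at most one whenever $\operatorname{Re}\lambda\le0$.

\begin{corollary}
\label{cor:barrier}
Fix $d\ge1$ and $T\ge2$. A method as in Section~\ref{sec:problem} has an exact readout for every policy if and only if it is backward explicit. If it is also A-stable, its order is at most two.
\end{corollary}

Order two is attained by the two-stage Lobatto IIIC method, which is A-stable \citep{hw}. With $t_k=k/T$, it reads
\[
a_{k-1}=a_k-\tfrac12\Bigl[f(a_k,t_k)+f\bigl(a_k-f(a_k,t_k),t_{k-1}\bigr)\Bigr].
\]
Its joint equilibrium system has the same $Td$ unknowns as that of implicit Euler. Thus DEFlow's integrator can gain one order while keeping both properties, and no method of Section~\ref{sec:problem} gains two.

\subsection{The Number of Steps Needed for Collapse}

\begin{theorem}
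\label{thm:short}
Use explicit Euler with $\sigma<1$ and $T\le p$. There is $r_0=r_0(d,T,p,\sigma)>0$ such that $\liminf\cR\ge r_0$ along every sequence of policies whose actions converge in probability to a constant. Consequently, for fixed $Q$ and $\alpha$ and all sufficiently large $\beta$, no maximizing sequence converges to a constant action.
\end{theorem}

A quadratic penalty can therefore protect two explicit Euler steps from collapse, but no choice of its weight protects three. Appendix~\ref{app:short} gives the proof.

\subsection{A Global Lipschitz Cap}

The sawtooth uses large Jacobians on sets of small probability. We now exclude these by requiring each $f(\cdot,t)$ to be $\kappa$-Lipschitz on all of $\R^d$. For $\kappa>1$, put
\[
\rho=\frac{\kappa-1}{\kappa+1},\qquad
c(\kappa)=\inf_{0<x\le1,\ 0<y\le\rho}\frac{y\log(1/x)+x\log(1/y)}{x+y}.
\]

\begin{theorem}
\label{thm:cap}
Use explicit Euler with $\beta=0$ and $\kappa$-Lipschitz fields. If $\kappa\le1$, every policy has an exact readout. If $\kappa>1$, then as $T\to\infty$,
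\[
\sup\cJ=\max Q+\alpha\bigl(H_0+dT\log(1+\kappa)-c(\kappa)\bigr)+O(1/T),
\]
and every policy satisfies $\cG\le2(\sup\cJ-\cJ)+O(1/T)$. The implied constants depend only on $Q,\alpha,d,\kappa$.
\end{theorem}

The first assertion is the usual residual-flow guarantee, including its endpoint. Beyond it, the readout can grow at the largest possible rate, $d\log(1+\kappa)$ per step. Keeping the action bounded costs $c(\kappa)$ nats in the limit, and making it deterministic costs no more.

The constant does not depend on the dimension because only one coordinate needs to be folded. This flattens the distribution into a thin sheet, which later steps pleat into a small region almost for free. The proof is in Appendix~\ref{app:cap}.

\section{Limitations}

\paragraph{Optima and training.}
The theorems describe suprema at a fixed state and critic. They do not show that stochastic gradient descent reaches these suprema, and we report no experiments. Folding is consistent with the failures of the explicit baseline in \citet{deflow}, but we have not shown that it caused them.

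\paragraph{Architectures and solvers.}
Our fields use arbitrarily many affine pieces or arbitrarily fine oscillations. A fixed network, such as DEFlow's gated field with bounded candidates, is a smaller class. Exactness in part (a) assumes that the step equations are solved exactly and that log-determinants are not clipped. The order barrier does not cover integrators that use derivatives of the field.

\section{Conclusion}

When entropy is read from step determinants, the integrator decides which objective is being optimized. Among the Runge--Kutta methods considered here, exactly the backward explicit ones preserve the entropy term for every field. This gives a reason to use implicit Euler that is independent of stiffness and is not shared by the standard higher-order Gauss and Radau methods.

\begin{thebibliography}{99}
\bibitem[Ageev et~al.(2026)]{deflow} R.~Ageev, H.~Tang, R.~Miao, J.~Li, and W.~Ding. DEFlow: Deep equilibrium flow maximum-entropy reinforcement learning. arXiv:2610.16597, 2026.
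\bibitem[Bai et~al.(2021)]{bai} S.~Bai, V.~Koltun, and J.~Z. Kolter. Stabilizing equilibrium models by Jacobian regularization. \emph{ICML}, 2021.
\bibitem[Behrmann et~al.(2019)]{behrmann} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
\bibitem[Burns and Krantz(1994)]{bk} D.~Burns and S.~Krantz. Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary. \emph{J. Amer. Math. Soc.}, 7, 1994.
\bibitem[Cash(1975)]{cash} J.~R. Cash. A class of implicit Runge--Kutta methods for the numerical integration of stiff ordinary differential equations. \emph{J. ACM}, 22, 1975.
\bibitem[Dacorogna(2008)]{dacorogna} B.~Dacorogna. \emph{Direct Methods in the Calculus of Variations}. Springer, second edition, 2008.
\bibitem[Finlay et~al.(2020)]{finlay} C.~Finlay, J.-H. Jacobsen, L.~Nurbekyan, and A.~Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. \emph{ICML}, 2020.
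\bibitem[Friesecke et~al.(2002)]{fjm} G.~Friesecke, R.~D. James, and S.~M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.}, 55, 2002.
\bibitem[Haarnoja et~al.(2018)]{sac} T.~Haarnoja, A.~Zhou, P.~Abbeel, and S.~Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. \emph{ICML}, 2018.
\bibitem[Hairer and Wanner(1996)]{hw} E.~Hairer and G.~Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, second edition, 1996.
\bibitem[Kuiper(1955)]{kuiper} N.~H. Kuiper. On $C^1$-isometric imbeddings I. \emph{Indag. Math.}, 17, 1955.
\bibitem[Lu et~al.(2021)]{lu} C.~Lu, J.~Chen, C.~Li, Q.~Wang, and J.~Zhu. Implicit normalizing flows. \emph{ICLR}, 2021.
\bibitem[Nielsen et~al.(2020)]{survae} D.~Nielsen, P.~Jaini, E.~Hoogeboom, O.~Winther, and M.~Welling. SurVAE flows: Surjections to bridge the gap between VAEs and flows. \emph{NeurIPS}, 2020.
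\bibitem[Onken and Ruthotto(2020)]{onken} D.~Onken and L.~Ruthotto. Discretize-optimize vs.\ optimize-discretize for time-series regression and continuous normalizing flows. arXiv:2005.13420, 2020.
\bibitem[Peetre(1975)]{peetre} J.~Peetre. A remark on Sobolev spaces. The case $0<p<1$. \emph{J. Approx. Theory}, 13, 1975.
\bibitem[Ruelle(1996)]{ruelle} D.~Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. \emph{J. Stat. Phys.}, 85, 1996.
\bibitem[Sun and Tan(2026)]{prt} C.~Sun and N.~Tan. PrT-Flow: Probability-tractable flow matching for reinforcement learning. arXiv:2610.17667, 2026.
\bibitem[Wanner et~al.(1978)]{orderstars} G.~Wanner, E.~Hairer, and S.~P. N{\o}rsett. Order stars and stability theorems. \emph{BIT}, 18, 1978.
\end{thebibliography}

\appendix
\section{Additional Derivations}

By \eqref{eq:growth} and continuity, $a_T\to a^\circ$ in $L^2$ implies $\E Q(a_T)\to Q(a^\circ)$. We use this throughout.

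\subsection{Backward Explicit Methods: Theorem~\ref{thm:main}(a)}
\label{app:exact}

Equation~\eqref{eq:back} determines the stages one at a time from $a_k$, and \eqref{eq:rk} then determines $a_{k-1}$. Hence every solution satisfies $z=H(a_T)$ for a single locally Lipschitz map $H$.

Let $F(z)=a_T$ be the selected endpoint, on a Borel set $Z$ of full measure where the regularity conditions hold. For $z\in Z$, the map $H$ is $C^1$ near $F(z)$, and linearizing the same equations gives $DH(F(z))=(K_T\cdots K_1)^{-1}$. The set
\[
\Omega=\{a:H(a)\in Z,\ F(H(a))=a\}
\]
is Borel, and $H$ maps it bijectively onto $Z$. The area formula gives
\[
\mathbb P(a_T\in B)=\int_{B\cap\Omega}p_0(H(a))\,|\det DH(a)|\,da .
\]
This is exactness. Thus $\hH$ is the entropy of $\pi$, which gives the formula for $\cJ$. The last assertion follows from weak lower semicontinuity of KL, since $\pi^\star$ has no atoms. \qed

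\subsection{From Stage Fields to a Single Field}
\label{app:transfer}

It is easier to construct a separate field for each stage. Different stages may share a time, however, and must then use the same field. We reconcile them by moving them far apart in space.

Number the $n=sT$ stages of the rollout. With separate fields $f_1,\dots,f_n$, the rollout is
\begin{equation}
Y_r=z+\sum_q\mathbf A_{rq}f_q(Y_q),\qquad a_T=z+\sum_q\mathbf b_qf_q(Y_q).
\label{eq:stack}
\end{equation}
Here $\mathbf b^\top=(b^\top,\dots,b^\top)$, and the row of stage $(k,i)$ is $(b^\top,\dots,b^\top,A_i,0,\dots,0)$, with the $i$th row $A_i$ of $A$ in block $k$. Call two stages \emph{tied} if their rows coincide. This occurs exactly for pairs $(k,i),(k+1,i')$ with $A_i=b^\top$ and $A_{i'}=0$. Consecutive steps have at most one tied pair.

Suppose the $f_r$ are continuous and piecewise affine, with finitely many pieces. Consider all matrices whose $l$th row, for each $l$, is either zero or the $l$th row of a Jacobian of some $f_r$. Call the fields \emph{nondegenerate} if every assignment of such matrices to the stages makes the linearization of \eqref{eq:stack} nonsingular, with all $\partial Y_r/\partial z$ and $\partial a_T/\partial z$ invertible.

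Call real parameters \emph{generic} if they are algebraically independent over the field of numbers generated by the entries of $A$ and $b$. Generic parameters are dense and can be chosen successively. The determinants in the preceding definition are rational functions of the Jacobians, and equal one when all Jacobians vanish. This gives the following test:
\begin{quote}
If the Jacobians are rational functions of some parameters over that field, and all vanish at one parameter value, then generic parameters give nondegenerate fields.
\end{quote}

\begin{lemma}
\label{lem:transfer}
Let nondegenerate stage fields agree on tied pairs, and choose a Borel solution of \eqref{eq:stack}. There are policies with finitely piecewise affine fields whose endpoints converge in $L^2$ to its endpoint, and whose readouts and penalties converge to its readout and penalty.
\end{lemma}

\begin{proof}
Two stages with the same time either lie in one step and have equal nodes, or lie in consecutive steps and have nodes $1$ and $0$. In both cases the difference of their rows sums to zero on every block. Choose $\omega\in\R^n$ that is not orthogonal to any nonzero such difference. Adding a constant on each block preserves this property. We can therefore make $\omega$ agree on tied pairs, and then add a common constant to obtain $\mathbf b^\top\omega=0$. Put $y=\mathbf A\omega$. For some $\delta>0$, untied stages with the same time satisfy $|y_r-y_q|\ge3\delta$.

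Let $e$ be the first coordinate vector. For $L\ge1$ put
\[
g_r(x)=f_r(x-Ly_re)+L\omega_re,\qquad B_r=\{x:|x-Ly_re|<\delta L\}.
\]
There is $C_0$, independent of $L$, such that $|g_q|\le C_0L$ on $B_r$ for all $q,r$. Fix $M>2C_0/\delta$. At each stage time $t$, define $f(x,t)$ by taking the coordinatewise maximum of
\[
g_r(x)-M\bigl[|x_1-Ly_r|-\delta L\bigr]_+\one
\]
over the stages $r$ at that time, and clipping each coordinate to $[-C_0L,C_0L]$. On $B_r$ the terms of the other untied stages are lowered by at least $M\delta L$, so $f(\cdot,t)=g_r$ there. Between stage times, interpolate linearly.

Every Jacobian of $f$ is one of the matrices in the definition of nondegeneracy, with $0$ or $\pm Me^\top$ added to each row. The relevant determinants are rational in $M$ and nonzero at $M=0$. Choose $M$ so that none vanishes. The resulting finite set of matrices does not depend on $L$.

The original solution satisfies $|Y_r|\le C(1+|z|)$, since it equals one of finitely many affine functions of $z$. Hence, for some $\delta'>0$ and all large $L$, the points $Y_r+Ly_re$ lie in $B_r$ whenever $|z|\le\delta'L$. They solve the equations for $f$, with the same stage Jacobians and the same endpoint. Select this solution for such $z$.

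For other $z$, a solution exists by Brouwer's theorem, because $f$ is bounded. Each assignment of affine pieces to the stages gives one candidate solution, affine in $z$. Select the first valid candidate in a fixed order. Its stage points are invertible affine functions of $z$, so almost surely they avoid the boundaries of the pieces. This defines a policy. On $\{|z|>\delta'L\}$, its log-determinants and penalties are bounded independently of $L$, and $|a_T|\le|z|+CL$. The Gaussian tail bound completes the proof as $L\to\infty$.
\end{proof}

If all stage times are distinct, the stage fields already define a single field and the lemma is not needed. Both constructions below have unique solutions before the lemma is applied. This gives the last sentence of Theorem~\ref{thm:main}.

\subsection{Explicit Methods: Theorem~\ref{thm:main}(b)}

Applying \eqref{eq:gamma} at every step gives, for every policy,
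\begin{equation}
\alpha\hH-\beta\cR\le\alpha H_0+T\Gamma.
\label{eq:upper}
\end{equation}
It suffices to approach equality while $a_T\to a^\circ$. The value of $\sup\cJ$ and the bound on $\cG$ then follow by taking $a^\circ\in\arg\max Q$.

Order the stages so that $A$ is strictly lower triangular. Stage $s$ feeds no other stage, so $b_s\ne0$. In particular no row of $A$ equals $b^\top$, and there are no ties. Choose generic $J_1,\dots,J_s$ that nearly attain $\Gamma$. For the linear stage fields $y\mapsto J_iy$, a step from $a$ has last stage $Pa$ and endpoint $Ka$. Both $P$ and $K$ are invertible by genericity.

Let $1/m$ be a large integer, and define
\[
U=\bigcup_{i\in\mathbb Z,\ |i|\le m^{-2}}[im,im+m^2],\qquad S(x)=\int_0^x\one_U(u)\,du.
\]
A standard Gaussian lies in $U$ with probability $O(m)$. Put
\[
\lambda_k=m^{-k/T}\quad(0\le k<T),\qquad \lambda_T=1-1/m,\qquad \Psi_k=\id+(\lambda_k-1)S,
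\]
and apply $S$ and $\Psi_k$ to vectors coordinatewise. Then $\Psi_0=\id$, and $\Psi_k$ is a homeomorphism for $k<T$. The last map is a sawtooth: $|\Psi_T(x)|\le m$ for $|x|\le1/m$, and $|\Psi_T(x)|\le|x|$ elsewhere. Thus $\Psi_T(z)\to0$ in $L^2$ as $m\to0$.

In step $k$, keep the linear fields at stages $i<s$, and at stage $s$ use
\[
y\mapsto J_sy+\frac{\lambda_k-\lambda_{k-1}}{b_s}\,
K^kS\bigl(\Psi_{k-1}^{-1}(K^{1-k}P^{-1}y)\bigr).
\]
Induction gives $a_k=K^k\Psi_k(z)$. Add the constant $a^\circ/b_s$ to the final stage field, so that $a_T=a^\circ+K^T\Psi_T(z)$, where $K^T$ is the $T$th power.

Let $\Pi$ be the projection onto the coordinates $l$ with $z_l\in U$. The Jacobian of the last stage in step $k$ is
\begin{equation}
J_s+\frac{\lambda_k/\lambda_{k-1}-1}{b_s}\,K^k\,\Pi\,K^{1-k}P^{-1}.
\label{eq:ramp}
\end{equation}
It equals $J_s$ except on an event of probability $O(m)$, where its norm is $O(m^{-1/T})$. Also $\det(\partial a_T/\partial z)=(\det K)^T\lambda_T^{\operatorname{rank}\Pi}$, with $|\lambda_T|>1$. Therefore
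\[
\hH\ge H_0+T\log|\det K|,\qquad
\cR\le T\sum_i[\|J_i\|-\sigma]_+^p+O(m^{1-p/T}).
\]

The matrices \eqref{eq:ramp} are rational in the entries of the $J_i$ and in $\lambda_1,\dots,\lambda_T$. They vanish when all $J_i=0$ and all $\lambda_k=1$. A sufficiently small generic perturbation of $\lambda_1,\dots,\lambda_T$ thus makes the fields nondegenerate and preserves the estimates. Apply Lemma~\ref{lem:transfer}, let $m\to0$ using $T>p$, and finally let the value of $(J_i)$ in \eqref{eq:gamma} approach $\Gamma$. \qed

\subsection{The Remaining Methods: Theorem~\ref{thm:main}(c)}
\label{app:other}

We construct scalar fields and apply them in each coordinate.

\paragraph{The response to one stage.}
For linear stage fields with slopes $j=(j_1,\dots,j_s)$, put $J=\operatorname{diag}(j)$. The matrix determinant lemma gives
\begin{equation}
K(j)=1+b^\top J(I-AJ)^{-1}\one=\frac{N(j)}{D(j)},\qquad
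N=\det(I-\widetilde AJ),\quad D=\det(I-AJ).
\label{eq:ratio}
\end{equation}
If a method were both explicit and backward explicit, then $K\equiv1$, contradicting $b^\top\one=1$.

If a matrix cannot be ordered to be strictly lower triangular, its directed graph has a cycle, possibly a loop. A shortest cycle has no chords, so the principal minor on its vertices is a single nonzero product. Under the hypothesis of (c), both $N$ and $D$ are therefore nonconstant.

Single out a stage $i$, treat its field value as a free number $w$, and keep the other stages linear. For a step from $x$, its stage point $y$ and endpoint $x'$ satisfy
\begin{equation}
y=Px+\theta w,\qquad x'=K_0x+Bw.
\label{eq:response}
\end{equation}
The four coefficients are rational in the other slopes, and $P=K_0=1$ when those slopes vanish. With $j_i$ set to zero, $B=\sum_{r\ge0}b^\top(JA)^re_i$ as a power series. A shortest chain from $i$ to the output contributes a nonzero monomial. No other chain contributes the same monomial, because the vertices of a shortest chain are ordered by their distance from $i$. Thus $B\not\equiv0$.

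Put $\nu=BP-\theta K_0$ and $D_0=D|_{j_i=0}$. Substituting $w=j_iy$ gives
\begin{equation}
K=K_0+\frac{BPj_i}{1-\theta j_i},\qquad D=D_0(1-\theta j_i),\qquad N=D_0(K_0+\nu j_i).
\label{eq:mobius}
\end{equation}
Hence some stage has $\nu\not\equiv0$, and some stage has $\theta\not\equiv0$. Use the former in step $1$ and the latter in step $T$. Neither is tied. Indeed, if $A_i=b^\top$, then row $i$ of $\widetilde A$ is zero and $N$ does not depend on $j_i$. If $A_i=0$, then $D$ does not depend on $j_i$.

Give all other stages linear fields with fixed generic slopes, using one slope for each tied pair. Steps $2,\dots,T-1$ then multiply by fixed nonzero numbers.

\paragraph{Folding in the first step.}
Use the coefficients \eqref{eq:response} of the chosen stage. Fix $\eta_-<0<\eta_+$ with $|\theta\eta_\pm|<|B|/2$. Let $g$ be continuous, with finitely many affine pieces of slopes $\eta_\pm$, and with $|g|\le\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$. Give this stage the field
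\[
y\mapsto\frac{Pg(y)-K_0y}{\nu}.
\]
We choose $\eta_\pm$ so that its two slopes are generic. Equation~\eqref{eq:response} becomes
\[
x=\frac{By-\theta g(y)}{\nu},\qquad x'=g(y).
\]
The map $y\mapsto x$ is bi-Lipschitz, uniformly in $\varepsilon$. Hence the step has a unique solution, and $a_1\to0$ in $L^2$ as $\varepsilon\to0$. Its derivative takes the two values $\nu\eta_\pm/(B-\theta\eta_\pm)$, which are nonzero and independent of $\varepsilon$.

\paragraph{Expanding in the last step.}
Now use the coefficients of the chosen stage in step $T$, and give it the field $y\mapsto\xi y+w_0$. Then
\[
a_T=K(\xi)\,a_{T-1}+\frac{Bw_0}{1-\theta\xi},\qquad K(\xi)=K_0+\frac{BP\xi}{1-\theta\xi}.
\]
In each coordinate, choose $w_0$ so that the constant term is the corresponding coordinate of $a^\circ$. Let $\xi\to1/\theta$ through generic values. All stage slopes stay bounded, so $\cR$ stays bounded, whereas
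\[
\hH\ge H_0+d\log|K(\xi)|-C\longrightarrow+\infty .
\]
These estimates are uniform in $\varepsilon$. Choose $\varepsilon$ small enough for each $\xi$ that $a_T\to a^\circ$ in $L^2$. The slopes themselves are generic parameters, so the fields are nondegenerate, and Lemma~\ref{lem:transfer} completes the proof. \qed

\subsection{The Order Barrier: Corollary~\ref{cor:barrier}}

Theorem~\ref{thm:main}(a) gives sufficiency. For any other method, part (b) with $p=1$ or part (c) gives policies with $a_T\to a^\circ$ in $L^2$ and $\hH$ bounded below. The entropy of a density tends to $-\infty$ as its variance tends to zero, so these readouts cannot all be exact.

For the order bound we include a short argument in the style of \citet{bk}. By \eqref{eq:ratio}, a backward explicit method has amplification factor $1/D(\zeta\one)$, where $\zeta=\Delta t\,\lambda$. If it is A-stable, then $h(\zeta)=\log D(-\zeta\one)$ is analytic with positive real part on $\operatorname{Re}\zeta>0$. Order three or more gives $h(\zeta)=\zeta+O(\zeta^4)$. Thus $\varphi=1/h-1/\zeta$ extends analytically to zero and is $O(\zeta^2)$ there.

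Since $\operatorname{Re}\varphi\ge-\operatorname{Re}(1/\zeta)$, its lower limit is nonnegative at every other boundary point, including infinity. The minimum principle gives $\operatorname{Re}\varphi\ge0$ on the half-plane. A nonzero analytic function with a zero of order at least two has negative real part somewhere in every half-disc at that zero. Hence $\varphi\equiv0$ and $D(-\zeta\one)=e^\zeta$, which is impossible for a polynomial. \qed

\subsection{Short Rollouts: Theorem~\ref{thm:short}}
\label{app:short}

Let $B$ be the unit ball. We use two standard results.
\begin{enumerate}
\item[(i)] For $F\in W^{1,1}(B;\R^d)$ and $\lambda>0$, there is a $C_d\lambda$-Lipschitz map $G$ with $|\{G\ne F\}|\le C_d\lambda^{-1}\int_{\{|DF|>\lambda\}}|DF|$ \citep[Proposition~A.1]{fjm}.
\item[(ii)] If uniformly Lipschitz maps $G_n$ converge uniformly to $G$, then $\int_B\det DG_n\to\int_B\det DG$ \citep[Chapter~8]{dacorogna}.
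\end{enumerate}
Constants below depend only on $d,T,p,\sigma$.

The endpoint map $F$ of an explicit policy is locally Lipschitz. Put $\sigma'=(1+\sigma)/2$ and $M(z)=\max_k\|J_{k,1}\|$. Where $M\le\sigma'$,
\[
\|DF\|\le2^T,\qquad \det DF\ge\delta_0:=(1-\sigma')^{dT}.
\]
Where $M>\sigma'$, the assumption $T\le p$ gives $1+\|DF\|\le2(1+M)^T\le C(M-\sigma)^p$. Since $p_0$ is bounded below on $B$,
\[
\int_{B\cap\{M>\sigma'\}}(1+\|DF\|)\le C\cR.
\]
Apply (i) with $\lambda=\sqrt d\,2^T$. We obtain a $C$-Lipschitz map $G$ with $|\{G\ne F\}|\le C\cR$. The derivatives agree almost everywhere on $\{G=F\}$, so
\begin{equation}
\int_B\det DG\ge\delta_0|B|-C\cR.
\label{eq:detlower}
\end{equation}

Suppose $F_n\to a^\circ$ in probability and $\cR_n\le r$, where $r$ is small. The corresponding maps $G_n$ are uniformly Lipschitz and eventually close to $a^\circ$ at some point. A subsequence therefore converges uniformly to a map $G$. This limit equals $a^\circ$ outside a set of measure $Cr$, so $\int_B\det DG\le Cr$. By (ii), this contradicts \eqref{eq:detlower} if $r$ is below a constant $r_0>0$.

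For the last assertion, \eqref{eq:upper} holds for every $T$. Applying it with penalty weight one gives $\cJ\le C'-(\beta-1)\cR$, with $C'$ independent of $\beta$. Sequences converging to a constant thus have $\limsup\cJ\le C'-(\beta-1)r_0$ for $\beta\ge1$. For large $\beta$ this is less than the value of the zero field, which does not depend on $\beta$. \qed

\subsection{The Global Cap: Theorem~\ref{thm:cap}}
\label{app:cap}

First let $\kappa\le1$. If a step $\id+f$ identifies distinct points $x,y$, then $f(x)-f(y)=y-x$. A $1$-Lipschitz map with this property is affine on $[x,y]$. The step is then constant on that segment, so its Jacobian at $x$ cannot be invertible. Hence the endpoint map is injective on the regular samples, and the area formula gives exactness.

Now let $\kappa>1$ and $\Lambda=1+\kappa$. In the variables $\Lambda^{-k}a_k$, the possible steps are exactly the maps $G$ for which $\Lambda G-\id$ is $\kappa$-Lipschitz. Call these maps \emph{allowed}. They are $1$-Lipschitz and include the identity. The class is preserved by adding constants, by conjugating with dilations, and by adjoining coordinates on which the map is the identity. If $F=\Lambda^{-T}a_T$ is the normalized endpoint map, then
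\[
\hH=H_0+dT\log\Lambda+\E\log|\det DF|.
\]
Write $V_T=\max Q+\alpha(H_0+dT\log\Lambda-c(\kappa))$.

\subsubsection{Upper bound}

An allowed Jacobian with negative determinant has a negative real eigenvalue, which is at least $(1-\kappa)/\Lambda=-\rho$. Its other eigenvalues have modulus at most one. It follows that $\det DF\in[-\rho,1]$.

The concave envelope of $\log|u|$ on $[-\rho,1]$ takes the value $-c(\kappa)$ at zero. Indeed, Jensen's inequality on each sign reduces a mean-zero distribution to two atoms $x$ and $-y$, with probabilities $y/(x+y)$ and $x/(x+y)$. A supporting line at zero gives
\begin{equation}
\E\log|\det DF|\le-c(\kappa)+C\,|\E\det DF|.
\label{eq:envelope}
\end{equation}

The first row $W$ of the cofactor matrix of $DF$ is divergence-free in the sense of distributions, has norm at most one, and satisfies $\det DF=\nabla F_1\cdot W$. Gaussian integration by parts gives $|\E\det DF|\le\E[|F_1||z|]$. Put $u=\E|F_1|$. The Lipschitz bound gives $|F_1(z)|\le u+|z|+\sqrt d$, so
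\[
\E[|F_1||z|]\le u^{1/2}\bigl(\E[|F_1||z|^2]\bigr)^{1/2}\le C(u+\sqrt u).
\]
By \eqref{eq:growth}, $u\le\Lambda^{-T}\E|a_T|\le C\Lambda^{-T}(1+\cG)$. Substituting into \eqref{eq:envelope},
\begin{equation}
\cJ\le V_T-\cG+C\Lambda^{-T/2}(1+\cG).
\label{eq:capupper}
\end{equation}

\subsubsection{Lower bound}

Identify the plane with $\mathbb C$.

\begin{lemma}[Pleating]
\label{lem:pleat}
For $n\ge2$ and $\varepsilon\in(0,1)$, there are $w\in(0,1)$ and $n$ allowed planar maps whose composition $\Phi$ satisfies, on the strip $|\operatorname{Im}\zeta|<w$,
\[
|\det D\Phi|\ge(1-\varepsilon)\cos^{2n}\frac{\pi}{2n},\qquad
|\operatorname{Im}\Phi|\le\varepsilon,\qquad
|\operatorname{Re}\Phi(\zeta)|\le\varepsilon(1+|\zeta|).
\]
Each map is smooth near every point that it receives from the strip.
\end{lemma}

\begin{proof}
Let $\delta=\pi/(2n)$. Choose a smooth $\chi:\R\to[-1,1]$ with $\chi(u+1)=-\chi(u)$, such that $|\chi|=1$ outside a set of measure at most $\varepsilon$ in each unit interval. For $0\le k\le n$, define
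\[
\gamma_k(u)=\int_0^u\cos^k(\delta\chi)\,e^{ik\delta\chi},\qquad
E_k(u+it)=\gamma_k(u)+it\gamma_k'(u).
\]
Then $E_0=\id$, and each $\operatorname{Im}\gamma_k$ is periodic. For $k<n$ we have $\operatorname{Re}\gamma_k'>0$, so $\gamma_k$ traces a smooth periodic graph and $E_k$ is a diffeomorphism on a thin strip. For the last curve, $0\le\operatorname{Re}\gamma_n'\le\one_{\{|\chi|<1\}}$.

For $k<n$, put $\Phi_k=E_{k+1}\circ E_k^{-1}$ and $N_k=2\Phi_k-\id$. On the curve $\gamma_k$, the derivative of $N_k$ is multiplication by
\[
2\cos(\delta\chi)e^{i\delta\chi}-1=e^{2i\delta\chi}.
\]
Also, $N_k$ does not lengthen any chord of this curve. To see this, write $\mu=\cos^k(\delta\chi)>0$. For any interval $I$ and angle $\phi$,
\[
\Bigl|\int_I\mu e^{i\phi\chi}\Bigr|^2
=\iint_{I^2}\mu(u)\mu(u')\cos\bigl(\phi(\chi(u)-\chi(u'))\bigr)\,du\,du'.
\]
The chord corresponds to $\phi=k\delta$, and its image to $\phi=(k+2)\delta$. For $|x|\le2$,
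\[
\cos(k\delta x)-\cos((k+2)\delta x)=2\sin((k+1)\delta x)\sin(\delta x)\ge0,
\]
which proves the claim.

Given $\eta>0$, the map $N_k$ is therefore $(1+\eta)$-Lipschitz on a sufficiently thin tube around $\gamma_k$. For pairs closer than a small fixed distance, this follows by integrating the derivative along the segment. For the other pairs, project onto the curve and let the tube width tend to zero. Periodicity makes both estimates uniform.

Put $r=(1+\eta/2)^{-1}$, with $\eta$ so small that $\Lambda r\ge2$. On the tube,
\[
\Lambda r\Phi_k-\id=(\Lambda r/2-1)\,\id+(\Lambda r/2)N_k
\]
has Lipschitz constant at most $\Lambda r(1+\eta/2)-1=\kappa$. By Kirszbraun's theorem it extends to the plane with the same constant, so $r\Phi_k$ extends to an allowed map.

The allowed maps $\zeta\mapsto r^{k+1}\Phi_k(r^{-k}\zeta)$ compose to $r^nE_n$ on a thin strip. On the real axis its determinant is $r^{2n}\cos^{2n}(\delta\chi)$. Taking $\eta$ and the strip small gives the determinant bound. Finally, replace the composition by $\zeta\mapsto\ell r^nE_n(\zeta/\ell)$ on the correspondingly thinner strip. Its imaginary part is $O(\ell)$, and its real part is at most $\varepsilon|\zeta|+O(\ell)$ in absolute value. A small $\ell$ completes the proof.
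\end{proof}

In the first step, apply a periodic zigzag with slopes $x\in(0,1]$ and $-y\in[-\rho,0)$ to the first coordinate, and the identity to the others. This map is allowed. As its period tends to zero, its amplitude tends to zero and its expected log-determinant tends to $(y\log x+x\log y)/(x+y)$. Choose $x,y$ so that this is arbitrarily close to $-c(\kappa)$.

If $d\ge2$, let $n=\lfloor(T-1)/(d-1)\rfloor$, which is at least two for large $T$. For $l=2,\dots,d$ in turn, apply Lemma~\ref{lem:pleat} in the plane whose real axis is coordinate $l$ and whose imaginary axis is coordinate $1$. Choose the tolerances in reverse order, and the zigzag period last, so that each block receives points in its strip. Use the identity for unused steps.

For fixed $T$, letting the tolerances tend to zero gives $F\to0$ in $L^2$. Add a constant in the last step so that $a_T=\Lambda^TF$ tends to a maximizer of $Q$. This proves $\sup\cJ\ge V_T$ for $d=1$, and
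\[
\sup\cJ\ge V_T+2\alpha n(d-1)\log\cos\frac{\pi}{2n}=V_T-O(1/T)
\]
for $d\ge2$. For large $T$, \eqref{eq:capupper} gives $\cJ\le V_T-\cG/2+C\Lambda^{-T/2}$. Together these bounds prove both assertions of the theorem for $\kappa>1$. \qed

\end{document}
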